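\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{The worst-case Kurdyka--{\L}ojasiewicz exponent of the multilinear model for symmetric tensor eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zhu and Cartis compute extremal eigenvalues of a symmetric tensor of even order $d$ and dimension $n$ by applying proximal alternating minimization (PAM) to a multilinear model on $d$ spheres. Their convergence rate rests on a Kurdyka--{\L}ojasiewicz (KL) exponent $1-d^{-O(dn)}$, although the eigenvalue problem itself has exponent $1-d^{-O(n)}$. We prove that this loss is real. For all even $d\ge4$ and all $n\ge3$, the worst-case KL exponent of the model is $1-d^{-\Theta(dn)}$, even for concave forms. In particular, ternary forms, which have only $O(d^2)$ coefficients, can force the exponent $1-d^{-\Omega(d)}$. For $n\ge9$ we also construct symmetric tensors on which PAM, from an open set of starting points, returns vectors that approach the minimal eigenvector at the exact rate $k^{-1/(L-2)}$, where $L=d^{\Theta(dn)}$. The construction converts point--line incidences in the plane into an ill-conditioned linear system by means of heights of rational subspaces.

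\medskip\noindent\textbf{Keywords:} Symmetric tensor, tensor eigenvalue, proximal alternating minimization, Kurdyka--{\L}ojasiewicz exponent, lower bound.

\noindent\textbf{Mathematics Subject Classification:} 65H17, 15A18, 90C26.
\end{abstract}

\section{Introduction}\label{Sec1}

The smallest Z-eigenvalue of a symmetric tensor $\A$ of order $d$ and dimension $n$ is the minimum of the form $f(x)=\A x^d$ on the unit sphere $S\subset\R^n$. Methods such as the shifted power method \cite{KM} work on this one sphere. Block methods give each of the $d$ arguments of $\A$ its own sphere, so that every subproblem has a closed-form solution. In their Dinkelbach method for generalized tensor eigenvalues, Chen, Zhu and Cartis \cite{CZC} take $d=2m$ and apply proximal alternating minimization (PAM) to the multilinear model
\begin{equation}\label{model}
h_\alpha(t)=\ip{\A}{x_1\circ x_1'\circ\cdots\circ x_m\circ x_m'}-\alpha\prod_{i=1}^m\ip{x_i}{x_i'},
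\qquad t=(x_1,x_1',\dots,x_m,x_m')\in S^d.
\end{equation}
Theorems 4 and 5 of \cite{CZC} give the Kurdyka--{\L}ojasiewicz (KL) exponent $1-\tau$ for this model, and the rate
\begin{equation}\label{upper}
\|t^{(k)}-\bar t\|=O\big(k^{-\tau/(1-2\tau)}\big),\qquad \tau=d^{-1}(3d-3)^{1-dn}.
\end{equation}
On one sphere the same argument gives $\tau=d^{-1}(3d-3)^{1-n}$. For fixed $n$, the bound on $1/\tau$ is thus polynomial in $d$ for the original problem and superexponential in $d$ for the model. Both are determined by the same $O(d^{n-1})$ numbers, so one might expect a better analysis to remove the factor $d$ from the exponent $dn$. We show that it cannot be removed.

The bound \eqref{upper} combines the effective gradient inequality of D'Acunto and Kurdyka \cite{DK} with the theory of descent methods \cite{AB,ABS}. For the higher-order power method on general tensors, Uschmajew \cite{Us} gave a convergence proof. Hu and Li \cite{HL} obtained an explicit sublinear rate, and linear convergence for almost all tensors. The closest lower bounds in the literature known to us are the example of sublinear convergence of Espig and Khachatryan \cite{EK}, and the chain polynomials discussed by Koll\'ar \cite{Ko}. The latter yield $1/\tau\ge2(d/2)^{n-1}$ (Example \ref{chain} below), which is still polynomial in $d$ for fixed $n$. KL exponents have recently been determined for several matrix factorization problems \cite{ERA,JO}. Note that nonsymmetric examples cannot settle our question through the usual symmetric embedding \cite{RV}. That embedding sends the format $n_1\times\cdots\times n_d$ to dimension $n=\sum n_i$, and by \cite{DK} this format has $1/\tau\le d^{O(n)}$.

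We prove two results. In both, $d\ge4$ is even and $c_0>0$ is an absolute constant.
\begin{enumerate}
\item For every $n\ge3$ there is a concave form whose model has a KKT point at which no KL exponent below $1-d^{-c_0dn}$ holds, for any shift $\alpha\ge0$ (Theorem \ref{thmKL}). Hence the worst-case value of $\log(1/\tau)$ has order $dn\log d$, uniformly in $d$ and $n$.
\item For every $n\ge9$ there is a symmetric tensor on which PAM is this slow (Theorem \ref{thmPAM}). For all $\alpha\ge\|\A\|_F$, all proximal parameters and an open set of starting points, the returned vector converges to the minimal eigenvector at the exact rate $k^{-1/(L-2)}$, with $L\ge d^{c_0dn}$. For large $d$, this eigenvector is even nondegenerate.
\end{enumerate}

We arrange that the leading part of $h_\alpha$ is weighted homogeneous and that one weight is extremely small compared with the others; see \cite{HP} for the role of weights in gradient inequalities. The weights solve a $0/1$ linear system, which must therefore be ill-conditioned. Alon and Vu \cite{AV} constructed very ill-conditioned $0/1$ matrices, but in bounded dimension symmetry prevents us from prescribing arbitrary monomials. Our monomials of high degree come instead from collinear sets of points. A point--line incidence matrix supplies a large determinant, and a lemma on heights turns this into ill-conditioning with only linearly many additional variables.

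Section \ref{Sec2} fixes the notation. Section \ref{Sec3} constructs the tensors, and Section \ref{Sec4} derives the two theorems. Section \ref{Sec5} lists what remains open. The lemma on heights is proved in the Appendix.

\section{Preliminaries}\label{Sec2}

Throughout, $d=2m\ge4$ and $[r]=\{1,\dots,r\}$. Norms of vectors are Euclidean. We write $a\asymp b$ if $cb\le a\le Cb$ for some constants $c,C>0$. In local and asymptotic estimates these constants may depend on the tensor, the parameters and the starting point. In Section \ref{secsystem}, in the Appendix and in all counts of variables they are absolute.

We call $(x_i,x_i')$ the $i$th \emph{pair} of blocks. One iteration of PAM \cite[Algorithm 2]{CZC} visits the $d$ blocks in turn. It replaces block $j$ by the minimizer over $S$ of $h_\alpha$ plus $\gamma_j/2$ times the squared distance to the old block, where $\gamma_j\ge0$. The \emph{returned vector} $v^{(k)}$ is a block of $t^{(k)}$ at which $f$ is smallest. As in \eqref{upper}, we consider the infinite sequence, without a stopping test.

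We write $\grad$ for the tangential gradient on $S$ or $S^d$. Its zeros are the KKT points. The \emph{KL exponent $1-\tau$ holds at $\bar t$} if
\[
\|\grad h_\alpha(t)\|\ge c\,\big(h_\alpha(t)-h_\alpha(\bar t)\big)^{1-\tau}
\]
for some $c>0$ and all $t\in S^d$ near $\bar t$ with $h_\alpha(t)>h_\alpha(\bar t)$. Let $\tau(d,n)$ be the supremum of the numbers $\tau$ for which this is true for all symmetric tensors, all $\alpha\ge0$ and all KKT points.

\begin{lemma}[\cite{DK}]\label{lemDK}
If $p$ is a real polynomial of degree at most $d$ in $N$ variables, $p(\bar x)=0$ and $\nabla p(\bar x)=0$, then $\|\nabla p\|\ge c|p|^{1-\tau}$ near $\bar x$, where $\tau=d^{-1}(3d-3)^{1-N}$.
\end{lemma}

\begin{remark}\label{remupper}
Let $\bar h$ be the value of $h_\alpha$ at a KKT point, and put $p=h_\alpha-\bar h-\frac{\bar h}{2}(\|t\|^2-d)$. On $S^d$ we have $p=h_\alpha-\bar h$ and $\nabla p=\grad h_\alpha+p\,t$. The last term is $o(|p|^{1-\tau})$, so Lemma \ref{lemDK} gives the bound $\tau(d,n)\ge d^{-1}(3d-3)^{1-dn}$ of \cite{CZC}. For $f$ on $S$, the same argument applies with $N=n$.
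\end{remark}

The \emph{height} $H(W)$ of a rational subspace $W\subseteq\R^N$ is the covolume of the lattice $W\cap\Z^N$ in $W$. We use the facts that $H(W)\ge1$ and $H(W)=H(W^\perp)$ \cite{Sch}.

\section{Construction of the Symmetric Tensors}\label{Sec3}

We first give a local condition that forces slow convergence. We then build, in this order, a linear system, a polynomial that meets the condition, and a tensor that realizes the polynomial.

\subsection{A Criterion for Slow Convergence of PAM}

Only the following standard descent properties of PAM will be used.

\begin{lemma}\label{lemPAM}
Let $\bar t$ be a KKT point with $h_\alpha(\bar t)<0$, and write $\varphi=h_\alpha-h_\alpha(\bar t)$ in any smooth chart centered at $\bar t$. Near the origin, one PAM iteration $u\mapsto u^+$ satisfies
\begin{equation}\label{descent}
\|u^+-u\|\asymp\|\nabla\varphi(u)\|,\qquad \varphi(u)-\varphi(u^+)\ge c\|u^+-u\|^2 .
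\end{equation}
\end{lemma}

\begin{proof}
The estimates do not depend on the chart, so we work on $S^d$. When a block $x$ is updated, $h_\alpha$ is a linear function $\ip{g}{\cdot}$ of that block, and $x^+=b/\|b\|$ with $b=\gamma_jx-g$. At $\bar t$ we have $b=(\gamma_j-h_\alpha(\bar t))x$ and $x^+=x$. Near $\bar t$, therefore, $\|b\|\asymp1$ and the angle between $b$ and $x$ is small. The decrease of $h_\alpha$ is
\[
\ip{g}{x-x^+}=\tfrac12(\gamma_j+\|b\|)\|x^+-x\|^2,
\]
which gives the second estimate. Moreover, $\|x^+-x\|$ is comparable to the norm of the component of $g$ orthogonal to $x$. This component differs from block $j$ of the tangential gradient at the start of the iteration by at most a constant times the sum of the earlier block steps. Induction on $j$ gives both directions of the first estimate.
\end{proof}

\begin{lemma}\label{valley}
Let $\varphi(\eps,z)$ be analytic near $0\in\R\times\R^N$, $N\ge1$. Give $\eps$ the weight $1$ and $z_j$ a positive integer weight $w_j$. Suppose that $\varphi$ is the sum of a weighted homogeneous polynomial $\varphi_L$ of degree $L$ and of terms of higher weighted degree. Suppose also that $\varphi_L(1,\cdot)$ has a nondegenerate critical point $s^*$ with value $g^*>0$.

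{\rm(i)} There is a curve tending to $0$ on which $\varphi\asymp\eps^L$ and $\|\nabla\varphi\|\asymp\eps^{L-1}$, with $\eps>0$. Hence no KL exponent below $1-1/L$ holds at $0$.

{\rm(ii)} Assume further that $s^*$ is a local minimizer and that $2\le w_j\le L/2$ for all $j$. For every map satisfying \eqref{descent}, there is a nonempty open set of starting points whose iterates satisfy $\eps_k\asymp k^{-1/(L-2)}$ and $z^{(k)}=O(\eps_k^2)$.
\end{lemma}

\begin{proof}
For $\eps>0$ put $z_j=\eps^{w_j}s_j$. Then $\varphi=\eps^Lg(\eps,s)$, where $g$ is analytic near $(0,s^*)$ and $g(0,\cdot)=\varphi_L(1,\cdot)$. We have
\begin{equation}\label{derivs}
\partial_{z_j}\varphi=\eps^{L-w_j}\partial_{s_j}g,\qquad
\partial_\eps\varphi=\eps^{L-1}\Big(Lg+\eps\,\partial_\eps g-\sum_jw_js_j\partial_{s_j}g\Big).
\end{equation}
Thus $\varphi\asymp\eps^L$ and $\partial_\eps\varphi\asymp\eps^{L-1}$ for $(\eps,s)$ near $(0,s^*)$. The implicit function theorem gives a curve $s(\eps)$ on which $\nabla_sg=0$. This proves (i).

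For (ii), put $\rho=\|s-s^*\|$ and $\Delta=\|u^+-u\|$. On a small box $\{0<\eps<\rho_0,\ \rho<\rho_0\}$, nondegeneracy and \eqref{derivs} give
\begin{equation}\label{box}
c\rho^2-C\eps\le g-g^*\le C(\rho^2+\eps),\qquad
\eps^{L-2}(c\rho-C\eps)\le\|\nabla\varphi\|\le C\eps^{L/2}(\rho+\eps).
\end{equation}
So $\Delta\le C\eps^{L/2}(\rho+\eps)$. Since $2\le w_j\le L/2$, it follows that
\begin{equation}\label{step}
\eps^+=\eps(1+O(\eps)),\qquad \rho^+\le C(\rho+\eps).
\end{equation}
Let $\Omega$ be the nonempty open subset of the box on which $g<g^*+\kappa$ and $\varphi<\varphi_0$. We choose $\kappa>0$ small and then $\varphi_0>0$ small. The second choice makes $\eps$ as small as we wish throughout $\Omega$.

We claim that $\Omega$ is invariant. On $\Omega$ we have $\rho\le C\sqrt\kappa$, so $u^+$ lies in the box by \eqref{step}, and $\varphi^+\le\varphi<\varphi_0$. Let $\theta$ be a small multiple of $\sqrt\kappa$. If $\rho\le\theta$, then \eqref{box} and \eqref{step} give $g^+<g^*+\kappa$. If $\rho>\theta$, then, as $\eps$ is small,
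\[
\varphi-\varphi^+\ge c\|\nabla\varphi\|\Delta\ge c'\theta\eps^{L-2}\Delta\ge L\varphi\Delta/\eps .
\]
Bernoulli's inequality now gives $\varphi^+\le\varphi(1-\Delta/\eps)^L\le\varphi\,(\eps^+/\eps)^L$, that is, $g^+\le g$. This proves the claim.

Along an orbit in $\Omega$ we have $z^{(k)}=O(\eps_k^2)$. The values $\psi_k=\varphi(u^{(k)})$ satisfy $0<\psi_{k+1}\le\psi_k-c\psi_k^{2-2/L}$. Hence $\psi_k^{-(1-2/L)}$ grows by at least a constant at each step, and $\eps_k\le Ck^{-1/(L-2)}$. For the reverse bound, let $k$ be large and let $j<k$ be the last index with $\eps_j\ge2\eps_k$. Then $\eps_j\le4\eps_k$ by \eqref{step}. By \eqref{descent} and the Cauchy--Schwarz inequality,
\[
\eps_k\le\eps_j-\eps_k\le\sum_{i=j}^{k-1}\|u^{(i+1)}-u^{(i)}\|\le C\sqrt{k\psi_j}\le C'\sqrt k\,\eps_k^{L/2}.
\]
Therefore $\eps_k\ge ck^{-1/(L-2)}$.
\end{proof}

For bounded $d$, the chain polynomials of \cite{Ko} will be enough.

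\begin{example}\label{chain}
Let $n\ge3$, write $x=(\chi_0,\dots,\chi_{n-1})$, and put $e=(1,0,\dots,0)$. Define
\[
f=\kappa\tilde f-\|x\|^d,\qquad
\tilde f=\sum_{j=1}^{n-2}\big(\chi_0^{m-1}\chi_{j+1}-\chi_j^m\big)^2+\chi_{n-1}^d .
\]
For small $\kappa>0$ the form $f$ is concave, and its only minimizers on $S$ are $\pm e$. Near $\bar t=(e,\dots,e)$, write block $j$ as the normalization of $(1,p+\delta_j)$, where $\sum_j\delta_j=0$. The $\delta$-gradient of $h_\alpha$ vanishes when $\delta=0$, because the first term of \eqref{model} is symmetric in the blocks and the second is minimal there.

The multilinear form of $\|x\|^d$ is the average, over all perfect matchings of the blocks, of the product of the matched inner products. At $\bar t$ its Hessian in $\delta$ is therefore negative definite. So we can fix $\kappa$ such that, for all $\alpha\ge0$,
\[
\varphi=\kappa\tilde f(1,p)(1+\|p\|^2)^{-m}+Q(\delta)+O\big(\|(p,\delta)\|\,\|\delta\|^2\big)
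\]
with a positive definite quadratic form $Q$. In particular, $\bar t$ is a local minimizer, and its value is $-1-\alpha$. Use the coordinates $\eps=p_1$ and $z_j=p_{j+1}-p_j^m$, and give $z$ and $\delta$ the weight $m^{n-1}$. The leading part of $\varphi$ is $\kappa(\|z\|^2+\eps^L)+Q(\delta)$ with $L=2m^{n-1}\ge2^n$. Both parts of Lemma \ref{valley} apply.
\end{example}

\subsection{An Ill-conditioned System from Points and Lines}\label{secsystem}

We use the configuration of Elekes \cite{El}. Take the \emph{grid points} $(s,s')\in[r]\times[2r^2]$ and the $r^3$ lines $s'=as+b$ with $a\in[r]$ and $b\in[r^2]$. Each line contains $r$ grid points, and each grid point lies on at most $r$ lines. On each line add three \emph{private points}, which are not grid points and lie on no other line. There are $P=5r^3$ points in all. Attach a \emph{point variable} to each. A \emph{line equation} says that the $r+3$ variables on a line sum to zero.

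An \emph{additive equation} has the form $u+u'+u''=0$, where the variables need not be distinct. With $O(1)$ additive equations we can set a variable to zero, or define a new variable as a sum or difference of old ones. Multiplication by an integer $a$ takes $O(\log(|a|+2))$ equations. We also use the grouping method of Yao \cite{Yao}:
\begin{equation}\label{yao}
\text{if $c\in\Z^N$ and $|c_i|<N^3$ for all $i$, then $\ip cu$ can be computed with $O(N)$ equations.}
\end{equation}
Indeed, after changing signs and expanding in base $N$, we may assume that $0\le c_i<N$. The sums $\sum_{i:\,c_i\ge j}u_i$ for $j=N-1,\dots,1$ take $O(N)$ additions together, and their total is $\ip cu$.

We say that $W'$ is \emph{obtained from $W\subseteq\R^N$ at cost $q$} if it is a coordinate projection of the solution space of a system of the following kind. The system consists of the condition $u\in W$ and at most $q$ additive equations in the coordinates of $u$ and further variables. Costs add when this operation is repeated. The next lemma, proved in the Appendix, removes one coordinate while keeping almost all of the height.

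\begin{lemma}\label{height}
Let $N\ge8$ and $T\ge2$ be integers. From any rational subspace $W\subseteq\R^N$ one can obtain, at cost $O(\log^3T)$, a rational subspace $W'\subseteq\R^{N-1}$ with
\[
\log H(W')\ge\Big(1-\frac{40}{NT}\Big)\log H(W)-O(\log^2T).
\]
\end{lemma}

\begin{proposition}\label{gadget}
For all large $r$ there is a system, consisting of the line equations and $O(r^3)$ additive equations in the point variables and auxiliary variables, with the following properties.

{\rm(a)} Its solution space is spanned by one integer vector. The largest absolute value $D$ of an entry of this vector satisfies $\log D\ge cr^3\log r$.

{\rm(b)} In this vector all grid variables are at least $2$, and three auxiliary variables ${\sf out},{\sf in},{\sf in}'$ have the values $-1,D,D$.

{\rm(c)} The sum of the line equations follows from the additive equations.
\end{proposition}

\begin{proof}
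Let $W\subset\R^P$ be the solution space of the line equations, and let $B$ be the incidence matrix between lines and grid points. The rows of $[B\ I\ I\ I]$ form a basis of $W^\perp\cap\Z^P$, so $H(W)^2=\det(BB^\top+3I)$. We estimate this by traces, as in \cite{CL}. We have $\operatorname{tr}BB^\top=r^4$ and $\operatorname{tr}\big((BB^\top)^2\big)\le2r^5$. The eigenvalues below $r/2$ contribute at most $r^4/2$ to the first trace. By the Cauchy--Schwarz inequality, at least $r^3/8$ eigenvalues are at least $r/2$. Hence
\[
\log H(W)\ge\tfrac1{16}r^3\log(r/2).
\]

Apply Lemma \ref{height} for $N=P,P-1,\dots,8$ with $T=\lceil80P/N\rceil$. The factors $1-40/(NT)$ have product at least $1/2$, and $\sum_N\log^3T=O(P)$. At cost $O(P)$ we thus obtain $W_7\subseteq\R^7$ with $\log H(W_7)\ge\frac12\log H(W)-O(P)$. Choose at most seven coordinates that parametrize $W_7$. Setting all but one of them to zero gives a line. By Hadamard's inequality, one of these lines has a primitive integer vector of norm at least $H(W_7)^{1/7}$. Add the equations of that line.

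The solution space of the whole system now projects onto this line. While the projection has a kernel, set to zero a variable that does not vanish on the kernel. This leaves the image unchanged. We end with $O(P)$ equations in $N=\Theta(P)$ variables, whose solutions are the multiples of a primitive integer vector $u^\circ$. Its projection is a nonzero integer vector on the line, so $\log\|u^\circ\|_\infty\ge cr^3\log r$ for large $r$.

Next we compute the number $1$. Choose $b\in\Z^N$ with $\ip b{u^\circ}=1$. Then $b-u^\circ/\|u^\circ\|^2$ is a real combination of $N-1$ rows of the system, each of norm at most $N$. Subtracting the integer parts of the coefficients, we may assume that $\|b\|\le1+N^2$. By \eqref{yao}, $O(P)$ further equations define a variable whose value is $1$.

Now define a variable $\sigma$ whose value is three times the largest absolute value so far. Define new point variables by adding $\sigma$ at every grid point and subtracting $r\sigma$ at one private point of each line. The line equations for the new variables are equivalent to those for the old ones. We impose them on the new variables and regard the old ones as auxiliary. Then all grid variables are at least $2$.

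To obtain (c), compute the sum of the left sides of the line equations by \eqref{yao} and set it to zero. This removes no solution. Finally, let $D$ be the largest absolute value, and define ${\sf out},{\sf in},{\sf in}'$ as copies, up to sign, of existing variables.
\end{proof}

\subsection{From the Linear System to a Polynomial}

Fix $\nu\ge1$. Take $\nu$ disjoint copies of the variables in Proposition \ref{gadget}, called \emph{levels} $1,\dots,\nu$. Add five variables $o_1,o_2,o_3,o_4,*$, which form level $0$. The family $\Lo$ of \emph{long sets} consists of the sets of point variables on a line, in each level $1,\dots,\nu$. The family $\Sh$ of \emph{short sets} consists of the following.
\begin{itemize}
\item The four triples in $\{o_1,o_2,o_3,o_4\}$. We write $J_0=\{o_1,o_2,o_3\}$.
\item For each additive equation $u_1+u_2+u_3=0$ in each level, the sets $\{\hat u_1,\hat u_2,\hat u_3\}$ and $\{u_i,\hat u_i,o_1\}$, $i\in[3]$. Here the $\hat u_i$ are three new variables of that level. If $u_i$ is a grid variable, $o_2$ is added to its set.
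\item The sets $\{{\sf out}_a,{\sf in}_{a+1},o_1\}$ for $1\le a<\nu$, and $\{*,{\sf out}_\nu,o_1,o_2\}$. The subscripts on ${\sf in}$ and ${\sf out}$ denote levels.
\item The \emph{seed} $\{{\sf in}_1,{\sf in}_1'\}$.
\end{itemize}
Each level still has $O(r^3)$ variables. We use these variables as indices for new variables $y_j$, and write $\eps=y_*$, $M_J=\prod_{j\in J}y_j$ and $M_0=M_{J_0}$.

\begin{lemma}\label{weights}
Put $L=12D^\nu$. The vectors that have the same sum over all sets in $\Sh\cup\Lo$ are the multiples of one integer vector $w$. Its common sum is $L/2$, with $w_*=1$ and $2\le w_j\le L/4$ for $j\ne*$. Moreover, there are real numbers $\lambda_J$ with
\begin{equation}\label{balance}
\sum_{J\in\Lo}\mathbf 1_J=\sum_{J\in\Sh}\lambda_J\mathbf 1_J,\qquad\sum_{J\in\Sh}\lambda_J=|\Lo|.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $u$ has sum zero over every set except possibly the seed. Then the $o_i$ vanish, $\hat u_i=-u_i$, and each level solves the system of Proposition \ref{gadget}. So $u$ is a multiple of the vector $u^\circ$ that has $u^\circ_*=1$ and equals $D^{\nu-a}$ times the integer solution on level $a\ge1$. All entries of $u^\circ$ have absolute value at most $D^\nu$.

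Let $\beta$ be $0$ at the grid variables and at $*$, and $1$ elsewhere. Its sum is $2$ over the seed and $3$ over every other set. A vector with common sum $\mu$ therefore has the form $\frac\mu3\beta+\lambda u^\circ$, and the seed requires exactly that $\mu=6\lambda D^\nu$. Thus $w=2D^\nu\beta+u^\circ$ has the stated properties.

By Proposition \ref{gadget}(c), every vector with sum zero over all short sets is orthogonal to $\sum_{J\in\Lo}\mathbf 1_J$. This gives the first identity in \eqref{balance}. Its inner product with $w$ gives the second.
\end{proof}

For a long set $J$, our tensors will supply the square $M_J^2$ but no cross terms. Identity \eqref{balance} lets us use the arithmetic--geometric mean inequality in their place, in the spirit of \cite{Re}.

\begin{proposition}\label{propG}
There is a linear combination $G$ of the monomials $M_J^2$, $J\in\Sh\cup\Lo$, and $M_0M_J$, $J\in\Sh$, in which the long sets have coefficient $1$, such that

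{\rm(a)} $G\ge c\sum_{J\in\Sh\cup\Lo}M_J^2$ everywhere;

{\rm(b)} on the slice $\eps=1$, $G$ has a nondegenerate local minimizer with positive coordinates and positive value.

\noindent The polynomial $G$ is weighted homogeneous of degree $L$ for the weights $w$.
\end{proposition}

\begin{proof}
Put $K=1+8\sum_{J\in\Sh}|\lambda_J|$ and
\[
G_0=K\sum_{J\in\Sh}(M_J-M_0)^2+\sum_{J\in\Lo}(M_J^2-M_0^2)-2\sum_{J\in\Sh}\lambda_JM_0(M_J-M_0).
\]
We claim that $G_0\ge\sum_{J\in\Sh}(M_J-M_0)^2$. If $|M_0|\le2\max_{J\in\Sh}|M_J-M_0|$, this follows from the choice of $K$, since $|\Lo|\le\sum|\lambda_J|$. Otherwise the ratios $R_J=M_J/M_0$ satisfy $|R_J-1|<1/2$ for $J\in\Sh$. By \eqref{balance}, the variables in long sets are then nonzero, and $\sum_{J\in\Lo}\log R_J^2=2\sum_{J\in\Sh}\lambda_J\log R_J$. Hence
\begin{equation}\label{amgm}
\frac{G_0}{M_0^2}=\sum_{J\in\Lo}\big(R_J^2-1-\log R_J^2\big)+\sum_{J\in\Sh}\Big[K(R_J-1)^2-2\lambda_J(R_J-1-\log R_J)\Big].
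\end{equation}
The first sum is nonnegative. Each bracket is at least $(R_J-1)^2$, because $0\le R-1-\log R\le(R-1)^2$ for $|R-1|\le1/2$. This proves the claim.

At $y=(1,\dots,1)$ we have $G_0=0$, and nearby \eqref{amgm} gives $G_0\ge c\sum_{J\in\Sh\cup\Lo}(\log R_J)^2$. By Lemma \ref{weights}, the differentials of the $\log R_J$ at this point have common kernel $\R w$, which is transverse to the slice $\eps=1$. So the point is a nondegenerate minimizer on the slice. It persists under small perturbations, so $G=G_0+\kappa M_0^2$ satisfies (b) for small $\kappa>0$. The claim gives $G\ge c\sum_{J\in\Sh}M_J^2$, and the definition gives $\sum_{J\in\Lo}M_J^2\le G+C\sum_{J\in\Sh}M_J^2$. Together they give (a).
\end{proof}

\subsection{From the Polynomial to a Symmetric Tensor}

Choose pairwise nonparallel unit vectors $a_1,\dots,a_m$, called \emph{anchors}, and put $\bar t=(a_1,a_1,\dots,a_m,a_m)$. As a chart, let $x_i$ and $x_i'$ be the normalizations of $X_i+q_i$ and $X_i-q_i$, where $X_i=a_i+p_i$ and $p_i,q_i\in a_i^\perp$. For a form $f=\A x^d$, define
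\[
[f](p)=\ip{\A}{X_1\circ X_1\circ\cdots\circ X_m\circ X_m}\Big/\prod_i\|X_i\|^2 .
\]
The function $h_\alpha$ is even in each $q_i$, and
\begin{equation}\label{paired}
h_\alpha+\alpha=[f]\ \text{ when } q=0,\qquad
\big[\ip\xi\cdot^d\big]=\prod_i\frac{\ip\xi{X_i}^2}{\|X_i\|^2}.
\end{equation}

We take orthonormal coordinates for each $p_i$. Some of them will be variables $y_j$, and we then say that pair $i$ \emph{holds} $y_j$. The remaining coordinates form a vector $\delta$. A pair that holds nothing is \emph{spare}. In the ring of analytic germs, $\fm$ denotes the maximal ideal and $(\delta)$ the ideal generated by the entries of $\delta$.

Let $E_i\subseteq a_i^\perp$ be spanned by the $\delta$-directions of pair $i$. In our constructions, $E_i$ is not orthogonal to any $a_j$ with $j\ne i$. So $E_i$ has a basis of vectors $\xi$ with $\ip\xi{a_j}\ne0$ for all $j\ne i$. Let $f_{\rm pin}$ be the sum of the forms $\ip\xi\cdot^d$ over all these bases. By \eqref{paired},
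\begin{equation}\label{pin}
[f_{\rm pin}]\equiv Q(\delta)\pmod{\fm(\delta)^2},
\end{equation}
where $Q$ is a positive definite quadratic form without cross terms between different pairs.

Both constructions below use at most $C_1r^3$ pairs, including three spare ones, where $C_1$ is absolute. We take $r=\lfloor(m/C_1)^{1/3}\rfloor$ and make all unused pairs spare. There is an absolute constant $d_0\ge12$ such that this $r$ is large enough for Proposition \ref{gadget} when $d\ge d_0$. Then
\begin{equation}\label{size}
\log L\ge c_1\,\nu\,d\log d\qquad\text{with an absolute constant } c_1>0 .
\end{equation}

\begin{proposition}\label{nine}
Let $d\ge d_0$, $n\ge9$ and $\nu=n-8$. There are anchors, coordinates and a form $f_1$ of degree $d$ such that
\[
[f_1]\equiv Q(\delta)+G(y)\pmod{\fm\fa^2},
\]
where $\fa$ is the ideal generated by the entries of $\delta$ and all the $M_J$. The anchor of the pair that holds $\eps$ is orthogonal to the anchors of two spare pairs.
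\end{proposition}

\begin{proof}
Write $\R^n=\R^7\oplus\operatorname{span}(\eta_0,\dots,\eta_\nu)$ orthogonally, with the $\eta_a$ orthonormal. All anchors will lie in $\R^7$. A variable of level $a$ held by pair $i$ is the coordinate $\ip{p_i}{\eta_a}$.

Each point $(s,s')$ of the configuration gets a \emph{planar} pair, with anchor $(1,s,s',0,0,0,0)$. This pair holds the variables of that point in all levels $1,\dots,\nu$. Five more pairs hold one variable of level $0$ each. Finally, take two pools of $O(r^3)$ pairs, one for the odd and one for the even levels. The remaining variables of a level are held by distinct pairs of its pool.

Choose the nonplanar anchors one at a time, outside every span of at most six earlier anchors. Then any seven or fewer anchors, of which at most two are planar, are linearly independent. An invertible linear map of $\R^7$, followed by normalization, gives the required orthogonality and preserves all these linear dependences and independences. Since $E_i\supseteq a_i^\perp\cap\R^7$, \eqref{pin} applies. It remains to realize each monomial of $G$ modulo $\fm\fa^2$.

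\emph{Long sets.} Let $J\in\Lo$ have level $a$. Its anchors span a plane that contains no other anchor. Choose $\xi\in\R^7$ orthogonal to exactly these anchors. If pair $i$ holds $y_j$ with $j\in J$, then $\ip{\xi+\eta_a}{X_i}$ is $y_j$ plus a linear form in $\delta$. For all other pairs it is nonzero at the origin. The product over the first kind of pair is $M_J$ modulo $\fm(\delta)$. By \eqref{paired}, $[\ip{\xi+\eta_a}{\cdot}^d]$ is a positive multiple of $M_J^2$ modulo $\fm\fa^2$.

\emph{Short sets.} Consider $M=M_JM_{J'}$ with $J\in\Sh$ and $J'\in\{J,J_0\}$. Its variables are held by distinct pairs. These form a set $I$ of at most six pairs, of which at most one is planar. For $i\in I$, let $y_{j(i)}$ be the variable of $M$ held by pair $i$, let $a(i)$ be its level, and let $b_i\in\{1,2\}$ be its exponent in $M$. The levels in $M$ are $0$ and at most two consecutive positive levels. Two positive levels occur only if $M$ has no point variable. Hence, among the levels in $M$, pair $i$ holds a variable only in level $a(i)$.

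We use a product of linear forms, as in Chung--Yao interpolation \cite{CY}. Choose $\xi\in\R^7$ orthogonal to exactly the anchors of $I$. Choose $\zeta_i\in\R^7$ with $\ip{\zeta_i}{a_i}=1$ and $\ip{\zeta_i}{a_l}=0$ for $l\in I\setminus\{i\}$. Put
\[
f_M(x)=\ip\xi x^{d-2|I|}\prod_{i\in I}\ip{\eta_{a(i)}}x^{b_i}\ip{\zeta_i}x^{2-b_i}.
\]
The numerator of $[f_M]$ is the average, over all assignments of the $d$ linear factors to the $d$ blocks, of the product of the resulting entries. In a block of a pair $i\in I$, the factor $\zeta_i$ gives a unit and $\eta_{a(i)}$ gives $y_{j(i)}$. Every other factor gives a linear form in $\delta$, which we call a $\delta$-entry. There are only $2-b_i$ factors $\zeta_i$. So pair $i$ receives at least $b_i$ entries that are $y_{j(i)}$ or $\delta$-entries. We distinguish three cases, by the number of $\delta$-entries in the blocks of $I$.
\begin{itemize}
\item If there is none, all factors $\xi$ lie outside $I$ and fill those blocks. The product is $M$ times a unit with value $\prod_{l\notin I}\ip\xi{a_l}^2>0$ at the origin. Such assignments exist.
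\item If there is one, the product is a multiple of a $\delta$-entry times $M/y_j$, for some $j\in J\cup J'$. Since $|J|,|J'|\ge2$, the monomial $M/y_j$ lies in $\fm M_J$ or in $\fm M_{J'}$. So the product lies in $\fm\fa^2$.
\item If there are two or more, the product lies in $\fm(\delta)^2$, because it has at least $\sum b_i\ge4$ entries in $\fm$.
\end{itemize}
Thus $[f_M]$ is a positive multiple of $M$ modulo $\fm\fa^2$. A linear combination of $f_{\rm pin}$ and the forms just constructed is the required $f_1$.
\end{proof}

If we accept a saddle point, three dimensions are enough.

\begin{proposition}\label{three}
Let $d\ge d_0$, $3\le n\le8$ and $\nu=1$. There are anchors, coordinates with positive integer weights, and a form $f_1$ of degree $d$ such that $[f_1]$ has leading part $Q(\delta)+\widehat G(y)$, of weighted degree $2L$. One of the variables $y$ has weight $1$. On the slice where it equals $1$, $\widehat G$ has a nondegenerate critical point with positive value.
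\end{proposition}

\begin{proof}
Suppose that $F(u,\psi(u))$ has a nondegenerate critical point. Then so does the Lagrangian
\[
F(u,v)-\sum_jB_j\big(v_j-\psi_j(u)\big),
\]
with the same value and with $B_j=\partial F/\partial v_j$. This is seen by taking $v-\psi(u)$ as a new variable in the Hessian. We use this twice, on the slice $\eps=1$, starting from Proposition \ref{propG}(b).

First, in the monomials $M_J^2$ with $J\in\Lo$, replace each $y_j^2$ by a new variable $Z_j$, and subtract $B_j(Z_j-y_j^2)$. The multipliers $B_j$ are positive at the critical point. We call the resulting products of the $Z_j$ long monomials. Second, in every other monomial, replace each occurrence of a variable $V$ by its own new variable $V'$, and add $\pm B(V'-V)$ with a new variable $B$. Since $V'$ occurred in just one monomial, its multiplier is nonzero. We choose the sign that makes it positive.

Give each new variable the weight of the expression it replaces, and each multiplier the complement to $L$. All weights are positive integers. We get a polynomial $G_1$ in $O(r^3)$ variables, weighted homogeneous of degree $L$, whose monomials are squarefree and have degree at least two. Let $\widehat G$ be obtained by replacing every variable of $G_1$ by its square. The critical point has positive coordinates, so it gives the required critical point of $\widehat G$.

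Next we place the variables at distinct points of the plane, so that the points of each monomial are exactly the points on some line. For the long monomials, use the configuration of Section \ref{secsystem}. The monomials that consist only of variables $V'$ have disjoint supports. Put each of them on a new line that avoids the earlier points, using points that avoid the earlier lines. Place all remaining variables, and the spare pairs, one at a time off every line through two earlier points. This takes care of the remaining monomials $BV$ and $BV'$.

Give each variable its own pair, whose anchor is the normalization of $(1,s,s')\in\R^3\subseteq\R^n$, where $(s,s')$ is its point. For each monomial $M$ of $G_1$, choose $\xi_M\in\R^3$ orthogonal to exactly its anchors. Let the variable of pair $i$ be the coordinate of $p_i$ along a generic direction of $a_i^\perp\cap\R^3$. Then \eqref{pin} applies. If that variable occurs in $M$, then $\ip{\xi_M}{X_i}$ is a nonzero multiple of it plus a linear form in $\delta$. Give $\delta$ the weight $L$. Since $M$ has at least two factors, \eqref{paired} shows that $[\ip{\xi_M}\cdot^d]$ is a positive multiple of $M^2$ plus terms of weighted degree above $2L$. A linear combination of these powers and $f_{\rm pin}$ is the required $f_1$.
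\end{proof}

\section{Applications to the KL Exponent and the Rate of PAM}\label{Sec4}

Fix an absolute constant $c_0>0$ with $c_0\le c_1/9$ and $d_0^{\,c_0d_0}\le2$. Then $L\ge d^{c_0dn}$ in Propositions \ref{nine} and \ref{three} by \eqref{size}, and also in Example \ref{chain} when $d<d_0$.

\subsection{The Worst-case KL Exponent}

\begin{theorem}\label{thmKL}
Let $d\ge4$ be even and $n\ge3$. There are a concave form $\A x^d$ on $\R^n$ and a point $\bar t\in S^d$ such that, for every $\alpha\ge0$, $\bar t$ is a KKT point of \eqref{model} at which no KL exponent below $1-d^{-c_0dn}$ holds. Consequently,
\[
d^{\,c_0dn}\le\frac1{\tau(d,n)}\le d(3d-3)^{dn-1}.
\]
\end{theorem}

\begin{proof}
The upper bound is Remark \ref{remupper}, and Example \ref{chain} covers $d<d_0$. For $d\ge d_0$, take $f_1$ from Proposition \ref{nine} or \ref{three}. Summing over three spare pairs, put
\[
f_0(x)=\sum_i\int_{S\cap a_i^\perp}\ip\xi x^d\,d\xi .
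\]
For $x,u\ne0$, one of the three anchors is parallel to neither vector. For that anchor, $\int\ip\xi x^{d-2}\ip\xi u^2d\xi>0$. So $\nabla^2f_0(x)$ is positive definite for $x\ne0$, and $f=f_1-Kf_0$ is concave for large $K$.

By \eqref{paired}, $[f_0]$ is, modulo $\fm(\delta)^2$, a positive definite quadratic form in the coordinates of the three spare pairs. For large $K$, passing from $f_1$ to $f$ therefore only replaces $Q$ in the leading part by another nondegenerate quadratic form. In the case of Proposition \ref{nine}, we give $\delta$ the weight $L/2$, so that all terms in $\fm\fa^2$ have weighted degree above $L$. In both cases $[f]$ has no linear terms and satisfies Lemma \ref{valley}(i), with degree at least $L$. When $q=0$ we have $h_\alpha+\alpha=[f]$ and, by evenness, $\nabla_qh_\alpha=0$. So the curve in that lemma proves the assertion for $h_\alpha$.
\end{proof}

\begin{remark}
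For a concave form and $\alpha=0$, the model has the same optimal value as the eigenvalue problem \cite[Theorem 1]{CZC}. Thus the loss in the exponent is caused by the splitting into $d$ blocks, and it occurs without any shift. For $n=3$, every form on $S$ has the KL exponent $1-1/(9d^3)$ by Remark \ref{remupper}, while its multilinear model can require $1-d^{-3c_0d}$.
\end{remark}

\subsection{Slow Convergence of the PAM Algorithm}

\begin{theorem}\label{thmPAM}
Let $d\ge4$ be even and $n\ge9$. There are an integer $L\ge\max\{4,d^{c_0dn}\}$, a point $\bar t\in S^d$, and a symmetric tensor $\A$ whose form $f$ has exactly two minimizers $\pm e$ on $S$, with the following properties. For all $\alpha\ge\|\A\|_F$ and $\gamma_1,\dots,\gamma_d\ge0$, the point $\bar t$ is a local minimizer of \eqref{model}, and from a nonempty open set of starting points PAM satisfies
\[
\|t^{(k)}-\bar t\|\asymp\|v^{(k)}-e\|\asymp k^{-1/(L-2)}\qquad(k\to\infty).
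\]
If $d\ge d_0$, then $e$ is a nondegenerate minimizer and $f(v^{(k)})-f(e)\asymp k^{-2/(L-2)}$.
\end{theorem}

\begin{proof}
For $d<d_0$, apply Lemmas \ref{lemPAM} and \ref{valley}(ii) to Example \ref{chain}. Every block is then at distance $\asymp\eps_k$ from $e$.

Let $d\ge d_0$. Take $f_1$ from Proposition \ref{nine}, and let $e$ be the anchor of the pair that holds $\eps$. Put
\[
f_2(x)=f_1(x)-\ip ex^{d-1}\ip{\grad f_1(e)}x,\qquad f(x)=f_2(x)-K\ip ex^d .
\]
Since $\grad f_2(\pm e)=0$, we have $|f_2(x)-f_2(e)|\le C\dist(x,\pm e)^2$ on $S$. For large $K$ it follows that
\begin{equation}\label{growth}
f(x)-f(e)\asymp\dist(x,\pm e)^2\qquad(x\in S).
\end{equation}
Let $\A$ be the tensor of $f$. Two spare pairs have anchors orthogonal to $e$. In each term of $[f-f_1]$, at least three of their four blocks receive the factor $e$. Hence $[f-f_1]\in(\delta)^3$, and still $[f]\equiv Q+G$ modulo $\fm\fa^2$. In particular $h_\alpha(\bar t)=-\alpha<0$.

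Put $\varphi=h_\alpha+\alpha$. Since $\varphi$ is even in each $q_i$, expanding \eqref{model} at $p=0$ gives
\[
\varphi(p,q)-\varphi(p,0)\equiv Q'(q):=\sum_i\big(2\alpha\|q_i\|^2-A_i(q_i,q_i)\big)\pmod{\fm(q)^2}.
\]
Here $A_i$ is the bilinear form obtained from $\A$ by inserting the anchors in all other pairs. We have $|A_i(q_i,q_i)|\le\|\A\|_F\|q_i\|^2$, so $Q'$ is positive definite. After adding the entries of $q$ to the generators of $\fa$, we obtain
\[
\varphi\equiv Q(\delta)+Q'(q)+G(y)\pmod{\fm\fa^2}.
\]
By Proposition \ref{propG}(a), the right side is at least a constant times the sum of the squares of the generators of $\fa$. It therefore dominates the remainder near the origin, and $\bar t$ is a local minimizer.

Give $\delta$ and $q$ the weight $L/2$. By Lemma \ref{weights} and Proposition \ref{propG}(b), $\varphi$ satisfies the hypotheses of Lemma \ref{valley}(ii), and Lemma \ref{lemPAM} supplies \eqref{descent}. From an open set of starting points, $\eps_k\asymp k^{-1/(L-2)}$ and all other coordinates are $O(\eps_k^2)$. Only one anchor minimizes $f$. So for large $k$ the returned vector belongs to the pair that holds $\eps$, and $\|v^{(k)}-e\|\asymp\eps_k$. The last assertion follows from \eqref{growth}.
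\end{proof}

\begin{remark}
For $d\ge d_0$, the limit $\bar t$ has different blocks in different pairs, and we claim only that it is a local minimizer of the model. The returned vector nevertheless converges to the global solution of the eigenvalue problem. The tensors are specially constructed, and nothing is claimed about generic ones.
\end{remark}

\section{Conclusions}\label{Sec5}

The exponent $dn$ in the analysis of \cite{CZC} can be improved by at most an absolute constant factor. We proved this for all even $d\ge4$: for the KL exponent when $n\ge3$, and for the convergence rate of PAM when $n\ge9$. In each such fixed dimension, splitting one sphere into $d$ spheres turns a polynomial dependence on the order into a superexponential one.

Three questions remain open. We have not determined the worst case for $n=2$. For $3\le n\le8$, our lower bound on the actual rate of PAM is only that of Example \ref{chain}. Finally, we have not optimized $c_0$ or $d_0$, and the best constant in $\log(1/\tau(d,n))=\Theta(dn\log d)$ is unknown.

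\appendix
\section{Proof of Lemma \ref{height}}

Assume first that $\dim W\ge N/2$. Put $\Gamma=W\cap\Z^N$ and $H=H(W)$, and let $\Pi$ be the orthogonal projection onto $W$. For $c\in\Z^N$, let $g(c)\ge0$ be the generator of the group $\{\ip cx:x\in\Gamma\}$. If $\Pi c\ne0$, consecutive lattice hyperplanes of $\Gamma$ orthogonal to $c$ are at distance $g(c)/\|\Pi c\|$. Hence
\begin{equation}\label{cut}
H(W\cap c^\perp)=H\,\|\Pi c\|/g(c).
\end{equation}
We look for a sparse vector $c$ with small entries and small $g(c)$. Let $e_1,\dots,e_N$ be the standard basis.

\medskip\noindent\emph{Claim.} Let $c\in\Z^N$ satisfy $\|\Pi c\|\ge1/2$, and put $B=\frac8N\log(H\|c\|)$. There are $i\in[N]$ and $t\in\{3,\dots,T+2\}$ such that $c'=tc+e_i$ satisfies $\|\Pi c'\|\ge1/2$ and
\begin{equation}\label{claim}
\log g(c')\le\min\Big\{B,\ \tfrac34\log g(c)+\tfrac BT+\log T\Big\}.
\end{equation}

The bound on $\|\Pi c'\|$ holds for all such $i$ and $t$. Let $\Gamma'=\Gamma\cap c^\perp$. By \eqref{cut}, its covolume is at most $\exp(BN/8)$. Let $m_i\ge0$ generate the group of $i$th coordinates of $\Gamma'$. Call $i$ \emph{good} if $1\le m_i\le\exp B$, and \emph{bad} otherwise.

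Suppose that $b\ge1$ bad coordinates are linearly independent on $\Gamma'$. Extend them to a maximal independent set of coordinates. The corresponding minor of a basis of $\Gamma'$ is a nonzero multiple of the product of their $m_i$, so its absolute value exceeds $\exp(bB)$. By the Cauchy--Binet formula it is at most the covolume. Hence $b<N/8$.

The sublattice of $\Gamma'$ on which all bad coordinates vanish therefore has rank at least $N/2-1-N/8\ge N/4$. It is the set of all integer points of a subspace, so its reduction modulo any prime $p$ has the same rank. Thus, for every $p$, at least $N/4$ good indices satisfy $p\nmid g(e_i)$. Summing over the primes that divide $g(c)$, we get
\[
\sum_{i\ \rm good}\log\frac{g(c)}{\gcd(g(c),g(e_i))}\ge\frac N4\log g(c).
\]
So there is a good $i$ for which $g_0=\gcd(g(c),g(e_i))$ satisfies $\log g_0\le\frac34\log g(c)$. Fix this $i$.

Restricting to $\Gamma'$ shows that $g(tc+e_i)$ divides $m_i$. This gives the first bound in \eqref{claim} for every $t$. Write $g(tc+e_i)=g_0n_t$ with $n_t$ a positive integer. If a prime power $p^a$ divides $n_t$ and $n_{t'}$, then it divides all values on $\Gamma$ of the functionals $(t-t')c/g_0$ and $(t-t')e_i/g_0$. By the definition of $g_0$, it divides $t-t'$. Thus $p^a$ divides at most $1+\lfloor T/p^a\rfloor$ of the $T$ numbers $n_t$, and none of them unless $p^a\mid m_i$. It follows that $\prod_tn_t\le m_i\,T!$. Some $t$ therefore has $\log n_t\le B/T+\log T$, and the claim is proved.

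\medskip
Since $\sum_i\|\Pi e_i\|^2=\dim W\ge N/2$, we can start from a standard basis vector. Apply the claim $s+1$ times, where $s=\lceil\log T/\log(4/3)\rceil$. All vectors produced have $O(\log T)$ nonzero entries and satisfy $\log\|c\|=O(\log^2T)$. So every $B$ is at most a number $B^*=\frac8N\log H+O(\log^2T)$. Use the first bound in \eqref{claim} at the first step and the second bound afterwards. The final vector $c$ satisfies
\[
\log g(c)\le(3/4)^sB^*+4(B^*/T+\log T)\le5B^*/T+4\log T .
\]
Choose $i$ with $c_i\ne0$, let $\pi$ delete coordinate $i$, and put $W_1=W\cap c^\perp$ and $W'=\pi W_1$. On $c^\perp$, the map $\pi$ has singular values $1,\dots,1,|c_i|/\|c\|$. The index of $\pi(W_1\cap\Z^N)$ in $W'\cap\Z^{N-1}$ is at most $|c_i|$, since integrality of the deleted coordinate is a single congruence modulo $c_i$. Hence $H(W')\ge H(W_1)/\|c\|$. With \eqref{cut}, this gives the height bound in the lemma. Imposing $\ip cu=0$ costs $O(\log^3T)$.

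If $\dim W<N/2$, apply the construction to $W^\perp$, and let $W'$ be the orthogonal complement of $\pi(W^\perp\cap c^\perp)$ in $\R^{N-1}$. The height bound follows by duality. Explicitly,
\[
W'=\{\pi(u+\lambda c):\ u\in W,\ \lambda\in\R,\ u_i+\lambda c_i=0\}.
\]
With $\lambda$ as a new variable, this space is again obtained from $W$ at cost $O(\log^3T)$. \qed

\end{document}
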